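# Minimax Regret of Generative Newsvendor Pricing under Compositional Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Liu and Zhang (2024) proved that prices and orders computed from a conditional demand generator are asymptotically optimal, provided the generator is consistent. We remove this proviso and find the optimal rate. Suppose there are $n$ records, $k$ features and $K$ products, demand has smoothness $\alpha$ in price, and its generator is a hierarchical composition of complexity $\gamma$ in which Lipschitz links are allowed. The minimax regret is then of exact order $n^{-1/(2+\gamma+K/\alpha)}+(\log(2k)/n)^{1/(2+K/\alpha)}$, capped at one. When features act through an embedding followed by a simpler $b$-smooth head, $\gamma+K/\alpha$ is replaced by $\max\{\gamma,\gamma/b+K/\alpha\}$, up to a factor $n^{o(1)}$ in the rate. Both rates are polynomially faster than any that can be deduced from the known average-error guarantees for deep generators.

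## 1. Introduction

The price-setting newsvendor chooses a price and an order before demand is known. When demand also depends on features, the retailer must learn its conditional distribution from past sales. Gong et al. (2024) proposed training a conditional deep generative model (cDGM), simulating demand at each candidate price, and maximizing simulated profit. Their main result (Theorem 3 and Corollary 1) says that this decision is asymptotically optimal on a price grid. It assumes that the trained generator converges in total variation, and it gives no rate.

Inserting a known learning rate into that argument does not give the right answer. Learning rates control the error averaged over historical prices. The optimizer, however, searches over prices and can be drawn to a narrow range where the generator is wrong. This range can move with the features.

We address the difficulty during training. Generators are compared by a critic that inspects, for each feature value, only the price cell where they differ most. The comparison can be repeated on finer cells. For smooth models, finer cells need a less accurate description of the features, which lowers the sample requirement further.

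Our first two theorems give finite-sample bounds for arbitrary candidate generators. The third and fourth are the main results. They determine the minimax regret for two compositional models, with exponents that do not depend on the number of features. The fifth finds exactly what an average-error guarantee implies. A corollary recovers the conclusion of Gong et al. without their consistency and density assumptions. All results allow several products with cross-price effects, a setting that their Section 8.1.2 leaves for future work.

### 1.1. Literature Review

#### 1.1.1. Feature-Based Newsvendor

Ban and Rudin (2019) analyze ordering with features, and Han et al. (2023) give excess-risk bounds for deep networks. Price is fixed in these studies, so the decision does not change the distribution to be learned.

#### 1.1.2. Joint Inventory and Pricing Decisions

Petruzzi and Dada (1999) survey the classical problem. Bertsimas and Kallus (2020) and Sun and Yu (2026) treat decision-dependent uncertainty nonparametrically. Han et al. (2026) obtain online rates under censoring, with exponents that depend on the feature dimension. Hong et al. (2026) bound the regret of generative decisions in convex problems whose outcome distribution is unaffected by the decision.

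Pricing is also a continuous-action policy problem. The trade-off between cell width and sampling error that we use is familiar from Kallus and Zhou (2018) and Krishnamurthy et al. (2020). They weight by the logging probabilities, which we do not need to know or estimate. Chen et al. (2020) give regret upper bounds for deep networks with features on a manifold.

#### 1.1.3. Deep Generative Models

Zhou et al. (2023) prove consistency of a conditional adversarial generator. For the composition models of Schmidt-Hieber (2020) and Kohler and Langer (2021), Chai et al. (2026) learn the conditional distribution function with root-mean-square error $n^{-1/(2+\gamma)}$, up to logarithms. This is the strongest earlier guarantee we know for our models. It is also known that uniform and mean-square rates can differ for compositions (Juditsky et al. 2009, Schmidt-Hieber 2020).

Our selection rule is a minimum-distance estimator in the sense of Yatracos (1985). Amortila et al. (2024) used the related idea of comparing regressors only where they disagree. The use of different accuracies at different scales is borrowed from multilevel methods (Heinrich 2001). The lower bounds use Fano's method (see Tsybakov 2009).

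### 1.2. Organization

Section 2 recalls the newsvendor problem, and Section 3 defines regret and the demand models. Section 4 presents the algorithms. Section 5 states the results, and Section 6 concludes. Proofs are in the appendices.

## 2. Preliminaries: Newsvendor Problem

Product $j\in\{1,\dots,K\}$ has unit cost $c_j$ and salvage value $s_j$. Prices lie in $\mathcal P=[p_-,p_+]^K$, where $0\le s_j<c_j<p_-<p_+$. Demand is bounded, and we scale demands and orders to $[0,1]^K$. Profit is
$$
\Pi(d,p,q)=\sum_{j=1}^K\big[(p_j-s_j)\min(q_j,d_j)-(c_j-s_j)q_j\big].
$$
Let $\rho_j=(p_j-c_j)/(p_j-s_j)$. If demand for product $j$ has quantile function $Q_j$, the order $Q_j(\rho_j)$ is optimal. The resulting expected profit is
$$
\sum_j(p_j-s_j)\int_0^{\rho_j}Q_j(u)\,du. \tag{1}
$$

For two laws on $[0,1]$ with distribution functions $F,F'$ and quantile functions $Q,Q'$, the Wasserstein distance is $W=\int_0^1|F-F'|=\int_0^1|Q-Q'|$. It is the smallest mean absolute difference over couplings. It also bounds the difference between the means of any 1-Lipschitz function.

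## 3. Feature-Based Newsvendor and Pricing Problem

### 3.1. Regret of Joint Decisions

The retailer observes $n\ge2$ independent copies of $(X,P,D)$, where $X\in\mathcal X\subset\mathbb R^k$. Write $Z=(X,P)$. Let $F_j(\cdot\mid z)$ and $Q_j(z,\cdot)$ be the distribution and quantile functions of $D_j$ given $Z=z$. As in Gong et al. (2024), the objective is
$$
\pi(x,p,q)=\mathbb E[\Pi(D,p,q)\mid X=x,P=p].
$$
A data-dependent policy $(\hat p,\hat q)$ has regret
$$
\operatorname{Reg}=\mathbb E\Big[\sup_{p,q}\pi(X,p,q)-\pi\big(X,\hat p(X),\hat q(X)\big)\Big].
$$
The expectation covers the data, a fresh $X$ and any simulation noise. The *minimax regret* of a class of laws is the infimum over all policies of the worst-case regret.

### 3.2. Demand Modeling with Features and Price

A *generator* is a measurable $[0,1]$-valued function $G(z,u)$ with a seed $u$ uniform on a cube $[0,1]^r$. Gaussian seeds are equivalent after a change of variables. Write $F_G$ and $Q_G$ for the conditional distribution and quantile functions of its output.

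For $\beta\ge1$, put $\ell=\lceil\beta\rceil-1$. The Hölder ball $\mathcal C_t^\beta(B)$ consists of functions on $\mathbb R^t$ whose derivatives of orders $0,\dots,\ell$ are bounded by $B$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $B$.

Fix a finite set $\mathcal T$ of pairs $(\beta,t)$, an integer $R$ and $B\ge\max(1,p_+)$. A *composition* is a function computed in at most $R$ steps. Each step applies a member of $\mathcal C_t^\beta(B)$, for some $(\beta,t)\in\mathcal T$, to input coordinates or to results of earlier steps. Neither the functions nor their arguments are known. Put
$$
\gamma=\max_{(\beta,t)\in\mathcal T}t/\beta,\qquad \bar t=\max_{(\beta,t)\in\mathcal T}t.
$$
We consider two models, both with $\mathcal X=[0,1]^k$.

**Model I (compositional generator).** Each $D_j$ has a generator that is a composition in $(x,p,u)$. Price may enter at any step.

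**Model II (embedding and head).** Each quantile function has the form $Q_j(x,p,u)=\Phi_j(g_j(x),p,u)$. The $m$ coordinates of $g_j$ are compositions, and $\Phi_j$ is an unknown member of a given class $\mathcal F$ of heads.

Here, for fixed $b,\alpha\ge1$, a *head* is a function $\Phi:\mathbb R^m\times\mathcal P\times[0,1]\to[0,1]$ such that:

- $\Phi(\cdot,p,u)$ belongs to $\mathcal C_m^b(B)$;
- $\Phi(y,\cdot,u)$ is the restriction of a member of $\mathcal C_K^\alpha(B)$;
- $\Phi(y,p,\cdot)$ is nondecreasing and $B$-Lipschitz.

We say that $\mathcal F$ has *complexity* $\gamma_0$ if it has uniform $\delta$-nets on $[-B,B]^m\times\mathcal P\times[0,1]$ of log-cardinality $O(\delta^{-\gamma_0}\log(e/\delta))$. The class of all heads has complexity $m/b+K/\alpha+1$ (Lemma 2).

## 4. Conditional Generative Solutions

### 4.1. Training on Price Cells

Measure price differences by $\|p\|=\max_j|p_j|/(p_+-p_-)$. When $1/h$ is an integer, partition $\mathcal P$ into $h^{-K}$ cubes of side $h$, called cells. Let $\nu_I$ be the uniform law on a cell $I$.

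Fix a product $j$ and a finite set $\mathcal G$ of generators. For $G,G'\in\mathcal G$, let $W_{G,G'}(z)$ be the Wasserstein distance between their outputs at $z$. Let $I_{G,G'}(x)$ be the first cell maximizing $\int_IW_{G,G'}(x,p)\,\nu_I(dp)$. Define
$$
Y_{G,G'}(z,d)=\mathbf 1\{p\in I_{G,G'}(x)\}\int_0^1\operatorname{sign}\big(F_G(y\mid z)-F_{G'}(y\mid z)\big)\big(F_G(y\mid z)-\mathbf 1\{d_j\le y\}\big)\,dy.
$$
With $\bar Y_{G,G'}$ denoting its sample mean, select
$$
\hat G\in\arg\min_{G\in\mathcal G}\ \max_{G'\in\mathcal G}\bar Y_{G,G'}. \tag{2}
$$

Let $S_h$ act on the price variable by $L^2(\nu_I)$ projection, in each cell, onto polynomials of total degree less than $\alpha$. Write $\operatorname{clip}$ for truncation to $[0,1]$.

**Algorithm 1 (Coarse-to-Fine Demand Learning).** The inputs are scales $h_1,\dots,h_T$, a finite set $\mathcal D_1$ of generators, and finite sets $\mathcal D_2,\dots,\mathcal D_T$ of measurable functions on $\mathcal X\times\mathcal P\times[0,1]$. Split the data into $T$ folds of size $n_0=\lfloor n/T\rfloor$. For each product $j$, repeat the following for $i=1,\dots,T$.

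1. If $i=1$, take $\mathcal G=\mathcal D_1$. Otherwise take $\mathcal G=\{\operatorname{clip}(\tilde Q_{i-1}+f):f\in\mathcal D_i\}$.
2. Select $\hat G$ by (2), using fold $i$ and scale $h_i$.
3. Set $\tilde Q_i=S_{h_i}Q_{\hat G}$.

Return the generator $\tilde G_j=\operatorname{clip}(\tilde Q_T)$.

### 4.2. Decision-Making with the Generator

The decision step is that of Gong et al. (2024), applied to $K$ products.

**Algorithm 2 (Price and Order Selection).** The inputs are $x$, a set $\tilde{\mathcal P}$ of $J$ price vectors, and an integer $M$.

1. For each $p\in\tilde{\mathcal P}$ and each $j$, draw $M$ demands from $\tilde G_j(x,p,\cdot)$. Take the $\lceil M\rho_j\rceil$-th smallest as the order.
2. Return the price vector and orders with the largest average simulated profit.

### 4.3. Method Comparison

Table 1 lists the exponent $E$ for which about $\varepsilon^{-E}$ records give regret $\varepsilon$, with $k$ fixed. The second and third rows grant the generator accuracy $n^{-1/(2+\gamma)}$ and use the best conversion that such a guarantee allows (Theorem 5).

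**Table 1. Sample-size exponents**

| Guarantee | $E$ | $K=\alpha=1$ |
|---|---|---|
| Gong et al. (2024) | no rate | no rate |
| Mean total variation error | $(2+\gamma)(1+K/\alpha)$ | $4+2\gamma$ |
| Root-mean-square error, as in Chai et al. (2026) | $(2+\gamma)(1+K/(2\alpha))$ | $3+3\gamma/2$ |
| Theorem 3, Model I (optimal) | $2+\gamma+K/\alpha$ | $3+\gamma$ |
| Theorem 4, Model II (optimal) | $2+\max\{\gamma,\gamma/b+K/\alpha\}$ | $2+\max\{\gamma,\gamma/b+1\}$ |

## 5. Theoretical Results

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend on the fixed problem and model parameters, but not on $n$, $k$ or the unknown law. The same holds for $C$.

**Assumption 1.** Given $X$, the historical price has a density between $1/A$ and $A$ with respect to the uniform law on $\mathcal P$.

**Assumption 2.** There are $\alpha\ge1$ and $L$ such that, for all $j$ and $x$, the map $p\mapsto Q_j(x,p,\cdot)\in L^1[0,1]$ is $L$-Lipschitz. On every cube in $\mathcal P$ of side $h$, this map is uniformly within $Lh^\alpha$ of a polynomial of degree less than $\alpha$ with coefficients in $L^1[0,1]$.

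The density in Assumption 1 is unknown and may be discontinuous. The feature distribution is arbitrary, and demand need not have a density. Assumption 2 with $\alpha=1$ follows from the Lipschitz condition of Gong et al. and is automatic in Model I. In Model II it holds with the given $\alpha$, by Taylor's theorem.

For a fixed product $j$, let $e_G(z)$ be the Wasserstein distance between the generated and true laws at $z$. For $e\ge0$, define
$$
\|e\|_h=\mathbb E_X\max_I\int_Ie(X,p)\,\nu_I(dp).
$$

**Theorem 1.** *Under Assumption 1, rule (2) applied to $n$ records satisfies*
$$
\mathbb E\|e_{\hat G}\|_h\le(1+2A^2)\min_{G\in\mathcal G}\|e_G\|_h+4A^{3/2}\sqrt{\frac{\log(2|\mathcal G|^2)}{nh^K}}.
$$

The approximation error is not multiplied by any power of $1/h$. This is the source of the gain over average-error bounds.

Next, define the approximation errors of the sets in Algorithm 1:
$$
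\lambda_1=\max_j\min_{G\in\mathcal D_1}\sup_ze_G(z),\qquad
\lambda_i=\max_j\min_{f\in\mathcal D_i}\sup_z\int_0^1|Q_j-S_{h_{i-1}}Q_j-f|(z,u)\,du\quad(i\ge2).
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let every price be within $\eta$ of $\tilde{\mathcal P}$. There is a constant $C$, independent of $T$, such that Algorithms 1 and 2 satisfy*
$$
\operatorname{Reg}\le C^T\max_{i\le T}\left\{\lambda_i+\sqrt{\frac{\log(2|\mathcal D_i|)}{n_0h_i^K}}\right\}
+C\left\{h_T^\alpha+\eta+\sqrt{\frac{\log(2J)}{M}}\right\}.
$$

The last two terms can be made as small as desired without more data. We now state the main results.

**Theorem 3.** *Consider Model I under Assumptions 1 and 2, and put*
$$
r_{n,k}=\min\left\{1,\ n^{-\frac1{2+\gamma+K/\alpha}}+\left(\frac{\log(2k)}n\right)^{\frac1{2+K/\alpha}}\right\}.
$$

*(i) With $T=1$ and suitable inputs, Algorithms 1 and 2 have regret $\lesssim r_{n,k}$.*

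*(ii) Suppose $(1,1)\in\mathcal T$, $k\ge\bar t\ge2$, and $B,R,L$ are sufficiently large constants. Then the minimax regret is $\gtrsim r_{n,k}$.*

The bounds match up to constants. The condition $(1,1)\in\mathcal T$ allows univariate Lipschitz links. The hard instances have uniform features and prices, Lipschitz generators and bounded demand densities, so they meet the conditions that Gong et al. place on the true law.

**Theorem 4.** *Consider Model II under Assumption 1, and put $\Gamma=\max\{\gamma,\ \gamma/b+K/\alpha\}$.*

*(i) If $\mathcal F$ has complexity $\gamma_0\le\Gamma-K/\alpha$, then with suitable inputs Algorithms 1 and 2 satisfy*
$$
\operatorname{Reg}\le e^{C\sqrt{\log n}}\sqrt{\log(2k)}\;n^{-1/(2+\Gamma)}.
$$

*(ii) Suppose $k\ge\bar t$ and $B$ is sufficiently large. There is a class $\mathcal F_0$ of complexity zero such that, for every $\mathcal F\supseteq\mathcal F_0$, the minimax regret is $\gtrsim n^{-1/(2+\Gamma)}$.*

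Theorem 4 exhibits a threshold. Joint decisions attain the prediction exponent $1/(2+\gamma)$ exactly when
$$
\gamma(1-1/b)\ge K/\alpha.
$$
The class of all heads is covered whenever $m/b+2K/\alpha+1\le\Gamma$. For example, take $K=m=1$, $\alpha=b=2$, $\gamma\ge5/2$ and fixed $k$. Even with a completely unknown head, the minimax regret is $n^{-1/(2+\gamma)+o(1)}$.

We next quantify the approach that starts from an assumed generator accuracy.

**Theorem 5.** *Fix $\kappa\ge1$ and let $\delta>0$ be small.*

*(i) Under Assumptions 1 and 2, suppose each product has a given generator $G$ with $(\mathbb E\,e_G(Z)^\kappa)^{1/\kappa}\le\delta$. For suitable $h,\tilde{\mathcal P},M$, Algorithm 2 applied to $\operatorname{clip}(S_hQ_G)$ has regret $\lesssim\delta^{\kappa\alpha/(\kappa\alpha+K)}$.*

*(ii) The classes in Theorems 3(ii) and 4(ii) each contain two laws with the following properties. They share the law of $Z$. One conditional demand law is within $\delta$ of both, in the $L^\kappa$ norm over $Z$ of the Hellinger distance. Every policy chosen without further demand data has regret $\gtrsim\delta^{\kappa\alpha/(\kappa\alpha+K)}$ under one of them.*

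Total variation and the $L^2$ distance between distribution functions lie between the Wasserstein and Hellinger distances. The exponent is therefore sharp for all four. The case $\kappa=1$ corresponds to Assumption 1 of Gong et al. Part (ii) limits what these guarantees imply; it does not assert that any particular training method is suboptimal.

Finally, the original pointwise conclusion needs neither of our two assumptions.

**Corollary 1.** *Suppose only that every point of $\mathcal X\times\mathcal P$ is in the support of $Z$, and that each conditional demand law is $L$-Lipschitz in $z$ for $W$. There are sets $\mathcal G_n$, depending only on $L$ and the domain, with the following property. Apply (2) with $h=1$ and pass the selected generators to Algorithm 2. For every $x$ and every finite $\tilde{\mathcal P}$, as $n,M\to\infty$,*
$$
\max_{p\in\tilde{\mathcal P},\,q}\pi(x,p,q)-\pi(x,\hat p(x),\hat q(x))\to0\quad\text{in mean}.
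$$

## 6. Conclusion

We have replaced a conditional consistency theorem for generative pricing with optimal finite-sample rates. With Lipschitz links, choosing $K$ prices adds exactly $K/\alpha$ to the sample-size exponent of prediction. A sufficiently smooth head removes this cost.

### 6.1. Extensions and Future Work

The results are statistical. Rule (2) searches a large finite set and evaluates integrals exactly, and we do not claim an efficient implementation. The inputs also depend on the model parameters. We have not determined the exact rate for Model I without Lipschitz links, or for Model II when $\gamma_0>\Gamma-K/\alpha$.

## Appendix A. Proofs of the Upper Bounds

### A.1. Proof of Theorem 1

Fix $G^\circ\in\mathcal G$ and put $e^\circ=e_{G^\circ}$. Conditioning on $Z$ replaces $\mathbf 1\{D_j\le y\}$ by $F_j(y\mid Z)$. For all $G,G'\in\mathcal G$, Assumption 1 and the choice of cell give
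$$
\mathbb EY_{G^\circ,G'}\le\mathbb E\big[\mathbf 1\{P\in I_{G^\circ,G'}(X)\}e^\circ(Z)\big]\le Ah^K\|e^\circ\|_h,
$$
$$
\mathbb EY_{G,G^\circ}\ge\mathbb E\big[\mathbf 1\{P\in I_{G,G^\circ}(X)\}(W_{G,G^\circ}-e^\circ)(Z)\big]\ge h^K\big(A^{-1}\|W_{G,G^\circ}\|_h-A\|e^\circ\|_h\big).
$$
Let $\xi=\max_{G,G'}|\bar Y_{G,G'}-\mathbb EY_{G,G'}|$. By (2), $\bar Y_{\hat G,G^\circ}\le\max_{G'}\bar Y_{G^\circ,G'}$. The two displays and the triangle inequality then yield
$$
\|e_{\hat G}\|_h\le(1+2A^2)\|e^\circ\|_h+2Ah^{-K}\xi. \tag{3}
$$

Each $Y$ satisfies $|Y|\le1$ and $\mathbb EY^2\le Ah^K$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\pm t(Y-\mathbb EY)}\le e^{t^2Ah^K}$ for $0<t\le1$. Put $\ell=\log(2|\mathcal G|^2)$. Summing over pairs and signs and applying Jensen's inequality gives
$$
\mathbb E\xi\le\ell/(nt)+tAh^K.
$$
If $\ell\le nAh^K$, take $t=\sqrt{\ell/(nAh^K)}$ and use (3). Otherwise the claimed bound exceeds one and is trivial. ∎

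### A.2. Proof of Theorem 2

**Lemma 1.** *For fixed $x$ and fixed generators $G_j$, Algorithm 2 satisfies*
$$
\mathbb E\Big[\max_{p\in\tilde{\mathcal P},q}\pi(x,p,q)-\pi(x,\hat p,\hat q)\Big]\le2p_+\sum_j\max_{p\in\tilde{\mathcal P}}e_{G_j}(x,p)+2Kp_+\sqrt{\frac{\log(2eJ)}{2M}}.
$$

*Proof.* The algorithm maximizes simulated profit over $\tilde{\mathcal P}\times[0,1]^K$. Each summand of $\Pi$ is $p_+$-Lipschitz in demand. The loss is thus at most $2p_+$ times the sum over $j$ of the largest Wasserstein distance, over the grid, between the simulated empirical law and the true law.

Massart (1990) shows that an empirical distribution function of $M$ independent draws has uniform error above $t$ with probability at most $2e^{-2Mt^2}$. The largest of $J$ such errors therefore has second moment at most
$$
\int_0^\infty\min(1,2Je^{-2My})\,dy=\frac{\log(2eJ)}{2M}.
$$
Uniform error dominates $W$ on $[0,1]$, and the triangle inequality finishes the proof. ∎

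Write $\|f\|_*=\mathbb E_X\sup_p\int_0^1|f(X,p,u)|\,du$. On a cell $I$, the projection $S_h$ has a kernel with respect to $\nu_I$. Rescaling $I$ to the unit cube shows that this kernel is bounded by a constant $\Lambda=\Lambda(\alpha,K)$. Since $S_h$ reproduces polynomials of degree less than $\alpha$,
$$
\|S_h(Q_G-Q_j)\|_*\le\Lambda\|e_G\|_h,\qquad\|Q_j-S_hQ_j\|_*\le(1+\Lambda)Lh^\alpha. \tag{4}
$$

Fix $j$. Put $E_0=0$ and $E_i=\mathbb E\|\tilde Q_i-S_{h_i}Q_j\|_*$. For $i\ge2$, couple a candidate $\operatorname{clip}(\tilde Q_{i-1}+f)$ with $Q_j$ through the same seed. Clipping cannot increase their distance, so some candidate $G$ satisfies
$$
\|e_G\|_{h_i}\le\|\tilde Q_{i-1}-S_{h_{i-1}}Q_j\|_*+\lambda_i.
$$
For $i=1$, some candidate has $\|e_G\|_{h_1}\le\lambda_1$. Given the earlier folds, the candidates are fixed. Theorem 1 and (4) therefore give
$$
E_i\le\Lambda(1+2A^2)(E_{i-1}+\lambda_i)+4\Lambda A^{3/2}\sqrt{\frac{\log(2|\mathcal D_i|^2)}{n_0h_i^K}}.
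$$
The same coupling gives $\mathbb E\max_{p\in\tilde{\mathcal P}}e_{\tilde G_j}(X,p)\le E_T+(1+\Lambda)Lh_T^\alpha$. Iterate the recursion and apply Lemma 1.

Finally, Assumption 2 implies $|\pi(x,p,q)-\pi(x,p',q)|\le Kp_+(1+L)\|p-p'\|$. Restricting prices to the grid thus costs at most $Kp_+(1+L)\eta$. ∎

### A.3. Proof of Theorem 3(i)

**Lemma 2.** *For $0<\delta\le1$, the compositions have a uniform $\delta$-net that consists of compositions and has log-cardinality $\lesssim\delta^{-\gamma}+\log(2k)$. The class of all heads has complexity $m/b+K/\alpha+1$.*

*Proof.* By Kolmogorov and Tikhomirov (1959), $\mathcal C_t^\beta(B)$ restricted to a fixed cube has uniform $\delta$-nets of log-cardinality $O(\delta^{-t/\beta})$. These may be taken inside the ball.

All arguments in a composition lie in $[-B,B]$, and every step is $\bar tB$-Lipschitz in the maximum norm. Replacing each step by a net element changes the output by at most $R(\bar tB)^R\delta$. There are at most $R\big(|\mathcal T|(k+K+r+R)^{\bar t}\big)^R$ choices of step types and arguments. Rescaling $\delta$ proves the first claim.

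For heads, take a product grid with spacings of order $\delta^{1/b}$, $\delta^{1/\alpha}$ and $\delta$ in $y$, $p$ and $u$. Piecewise Lagrange interpolation of suitable fixed degree in any one coordinate has bounded norm and error $O(\delta)$. By telescoping, so does the tensor product. Rounding the grid values to multiples of $\delta$ proves the second claim. ∎

If $r_{n,k}=1$, the theorem follows from boundedness of profit. Otherwise put $\lambda=r_{n,k}$ and let $\mathcal D_1$ be the clipped $\lambda$-net of Lemma 2. Take $h_1=1/\lceil\lambda^{-1/\alpha}\rceil$, $\eta=\lambda$ and $M\ge\lambda^{-2}\log(2J)$. Theorem 2 gives
$$
\operatorname{Reg}\lesssim\lambda+\sqrt{\frac{\lambda^{-\gamma}+\log(2k)}{n\lambda^{K/\alpha}}}\lesssim\lambda.\qquad∎
$$

Only uniform approximation was used. Each member of $\mathcal D_1$ can therefore be replaced by a ReLU network within $\lambda$ of it, with no change in the rate.

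### A.4. Proof of Theorem 4(i)

The key fact is that fine price detail is insensitive to errors in the embedding.

**Lemma 3.** *For any head $\Phi$ and any $(p,u)$, the function $\Psi(y)=(\Phi-S_h\Phi)(y,p,u)$ has Lipschitz constant $\lesssim h^{\alpha(1-1/b)}$.*

*Proof.* The kernel bound gives $\Psi\in\mathcal C_m^b((1+\Lambda)B)$, which settles the case $b=1$. Taylor expansion in price gives $\sup_y|\Psi(y)|\lesssim h^\alpha$.

For $b>1$, fix $y$ and a coordinate direction $v$. The Taylor polynomial of $t\mapsto\Psi(y+tv)$ of degree $\lceil b\rceil-1$ is bounded on $[0,t_0]$ by $C(h^\alpha+t_0^b)$. Norms on polynomials of fixed degree are equivalent, so its linear coefficient has size $\lesssim(h^\alpha+t_0^b)/t_0$. Take $t_0=h^{\alpha/b}$. ∎

Put $\lambda=n^{-1/(2+\Gamma)}$, $N_*=\lceil e^{\sqrt{\log n}}\rceil$ and $h_i=N_*^{-i}$ for $i\ge0$. Let $T$ be the first index with $h_T\le\lambda^{1/\alpha}$. Then $T\le1+\sqrt{\log n}$.

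At stage $i$, write $h=h_{i-1}\in[\lambda^{1/\alpha},1]$. Let $\Phi^\circ$ range over a $\lambda$-net of $\mathcal F$. Let each coordinate of $g^\circ$ range over the net of Lemma 2 with radius
$$
\delta_i=\lambda h^{-\alpha(1-1/b)}\le1.
$$
Let $\mathcal D_1$ consist of the generators $\operatorname{clip}\Phi^\circ(g^\circ(x),p,u)$. For $i\ge2$, let $\mathcal D_i$ consist of the functions $(\Phi^\circ-S_h\Phi^\circ)(g^\circ(x),p,u)$.

Heads are Lipschitz in $y$, so $\lambda_1\lesssim\lambda$. For $i\ge2$, replacing the true embedding by $g^\circ$ costs $\lesssim\delta_ih^{\alpha(1-1/b)}=\lambda$, by Lemma 3. Then replacing the true head by $\Phi^\circ$ costs at most $(1+\Lambda)\lambda$. Hence $\lambda_i\lesssim\lambda$ at every stage.

Counting the nets gives
$$
\frac{\log(2|\mathcal D_i|)}{h_i^K}\lesssim N_*^K\log(2k)\log(e/\lambda)\Big[\lambda^{-\gamma_0}h^{-K}+\lambda^{-\gamma}h^{\alpha\gamma(1-1/b)-K}\Big].
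$$
The first term in brackets is at most $\lambda^{-\gamma_0-K/\alpha}\le\lambda^{-\Gamma}$. The second is monotone in $h$, with endpoint values $\lambda^{-\gamma}$ and $\lambda^{-\gamma/b-K/\alpha}$. It too is at most $\lambda^{-\Gamma}$.

Apply Theorem 2 with $\eta=\lambda$ and $M\ge\lambda^{-2}\log(2J)$. Since $\lambda^{-\Gamma}/n=\lambda^2$ and $n_0\ge n/(2T)$,
$$
\operatorname{Reg}\lesssim C^T\sqrt{TN_*^K\log(2k)\log(e/\lambda)}\;\lambda.
$$
The bounds on $T$ and $N_*$ give the claim. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. A Family of Demand Laws

Let $X$ and $P$ be independent and uniform. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals one on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. With $p^0=(p_-+p_+)/2$ and $0<w\le1$, put
$$
\psi_w(p)=\prod_{j=1}^K\theta\left(\frac{p_j-p^0}{(p_+-p_-)w}\right).
$$
Let $\mu_j(p_j)=p_+/(p_j-c_j)-\rho_j/2$, which is positive and smooth. Put $\tau=1/(1+\max_{j,p_j}\mu_j(p_j))$.

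For $0<\varepsilon\le1/4$ and $\sigma:[0,1]^k\to[-1,1]$, let the products be conditionally independent with quantile functions
$$
Q_j^\sigma(x,p,u)=\tau\big[\mu_j(p_j)+u+\mathbf 1\{j=1\}\,\varepsilon\sigma(x)\psi_w(p)\,u(1-u)\big]. \tag{5}
$$
These are increasing in $u$ and take values in $[0,1]$. Denote the law of one record by $\mathbb P_\sigma$.

*Information.* Given $Z$, the variable $D_1/\tau-\mu_1(P_1)$ has support $[0,1]$ and density between $1/(1+\varepsilon)$ and $1/(1-\varepsilon)$. It is uniform wherever $\sigma\psi_w=0$. The conditional chi-square divergence from $\mathbb P_0$ is thus at most $4\varepsilon^2\mathbf 1\{\psi_w(P)>0\}$. Hence
$$
\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_0)\le4\varepsilon^2(w/2)^K\le2\varepsilon^2w^K. \tag{6}
$$

*Profit.* Substituting (5) into (1) gives
$$
\max_q\pi(x,p,q)=\tau Kp_++\tau\varepsilon\sigma(x)v(p),\qquad v(p)=\psi_w(p)(p_1-s_1)\Big(\frac{\rho_1^2}2-\frac{\rho_1^3}3\Big).
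$$
The minimum of $v$ is zero. Its maximum $v^*$ is at least $v(p^0,\dots,p^0)$, a positive constant independent of $w$.

For any policy, define $\varphi(x)=2\,\mathbb E[v(\hat p(x))\mid\text{data}]/v^*-1\in[-1,1]$. Wherever $|\sigma(x)|=1$, the regret at $x$ given the data is at least
$$
\tfrac12\tau\varepsilon v^*\big(1-\sigma(x)\varphi(x)\big). \tag{7}
$$

**Lemma 4.** *Let $\{\sigma_\omega\}$ be a finite family with $|\sigma_\omega|=1$ on sets $A_\omega$ of common volume $a$. Let $H\ge4$. Suppose that, for every measurable $\varphi$ with $|\varphi|\le1$, at most a fraction $e^{-H}$ of the indices satisfy $\int_{A_\omega}\sigma_\omega\varphi>a/2$. If*
$$
8n\varepsilon^2w^K\le H, \tag{8}
$$
*then every policy has regret at least $\tau v^*a\varepsilon/8$ under some $\mathbb P_{\sigma_\omega}$.*

*Proof.* Draw $\omega$ uniformly, and then draw the data from $\mathbb P_{\sigma_\omega}^n$. Let $\mathcal E=\{\int_{A_\omega}\sigma_\omega\varphi>a/2\}$. If the data came from $\mathbb P_0^n$ instead, $\mathcal E$ would have probability at most $e^{-H}$.

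By (6) and (8), the divergence between these two joint laws is at most $H/4$. Data processing applied to $\mathbf 1_{\mathcal E}$ gives $H\,\mathbb P(\mathcal E)-\log2\le H/4$, so $\mathbb P(\mathcal E)\le1/2$. Now integrate (7) over $A_\omega$ on the complement of $\mathcal E$. ∎

We use two such families. We also use a scaling fact: if $f$ has bounded derivatives of all orders and $0<t\le1$, then $t^\beta f(\cdot/t)$ has $\beta$-Hölder norm bounded independently of $t$.

**Family 1.** Choose $(\beta,t)\in\mathcal T$ with $t/\beta=\gamma$. Given $0<\delta\le1$, put $l=\lfloor\delta^{-1/\beta}\rfloor$. Divide $[0,1]^t$ into $N=l^t$ cubes with centers $x^i$. For $\omega\in\{\pm1\}^N$, set
$$
\sigma_\omega(x)=\sum_{i=1}^N\omega_i\prod_{o=1}^t\theta\big(l(x_o-x_o^i)\big).
$$
The bumps have disjoint supports, so $\delta\sigma_\omega\in\mathcal C_t^\beta(B)$ for a large constant $B$.

Let $A_\omega$ be the set where $(x_1,\dots,x_t)$ lies in one of the concentric cubes of side $1/(4l)$. Then $a=4^{-t}$. For fixed $\varphi$, the integral $\int_{A_\omega}\sigma_\omega\varphi$ is a sum of $N$ independent signs with coefficients of size at most $a/N$. Hoeffding's inequality gives $H=N/8\asymp\delta^{-\gamma}$.

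**Family 2.** For $\omega\in\{1,\dots,k\}$, let $\sigma_\omega(x)$ be $4x_\omega-2$ truncated to $[-1,1]$. Let $A_\omega=\{|\sigma_\omega|=1\}$, so $a=1/2$. The functions $\sigma_\omega\mathbf 1_{A_\omega}$ are orthogonal with squared norm $1/2$. By Bessel's inequality, fewer than eight of them have inner product above $1/4$ with $\varphi$. Thus $H=\log(k/8)$, which is at least $\max\{4,\tfrac12\log(2k)\}$ when $k\ge500$.

### B.2. Proof of Theorem 3(ii)

Take $w=\varepsilon^{1/\alpha}$, and take $\delta=\varepsilon$ in Family 1. By the scaling fact, (5) satisfies Assumption 2 with a constant $L$.

We check that (5) is a composition. In both families, $\varepsilon\sigma_\omega$ is a single step. Each factor of $\psi_w$, multiplied by $\varepsilon$, is a univariate Lipschitz step because $\varepsilon\le w$. Since $\bar t\ge2$, sums, differences and products of bounded quantities are single steps, after a smooth cutoff.

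The function $\chi(y)=\min(y^2,4\varepsilon^2)/(4\varepsilon)$ is 1-Lipschitz, and
$$
yy'/\varepsilon=\chi(y+y')-\chi(y-y')\qquad\text{for }|y|,|y'|\le\varepsilon.
$$
Using this identity $K$ times computes $\varepsilon\sigma_\omega\psi_w$. A fixed number of further steps gives (5). Neither the number of steps nor their norms need grow with $1/\varepsilon$ or $k$.

For Family 1, condition (8) and $H\ge4$ hold when $\varepsilon$ is a small constant multiple of $n^{-1/(2+\gamma+K/\alpha)}$. For Family 2 with $k\ge500$, they hold when $\varepsilon$ is a small constant multiple of $\min\{1,(\log(2k)/n)^{1/(2+K/\alpha)}\}$. For $k<500$, the second quantity is at most a constant times the first. Lemma 4 completes the proof. ∎

### B.3. Proof of Theorem 4(ii)

Fix a smooth, compactly supported $\zeta$ with $|\zeta|\le2$ and $\zeta(y)=y$ on $[-1,1]$. Use Family 1 and the embedding $g=(\delta\sigma_\omega,0,\dots,0)$. Form a head by replacing $\varepsilon\sigma(x)$ in (5) with a function of $y_1$, in one of two ways.

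*Narrow price effect.* Take $w=\varepsilon^{1/\alpha}$, $\delta=\varepsilon^{1/b}$ and the function $\varepsilon\zeta(y_1/\delta)$. Since $\varepsilon=\delta^b=w^\alpha$, the scaling fact gives the required smoothness in $y$ and $p$. Condition (8) holds when $\varepsilon$ is a small multiple of $n^{-1/(2+\gamma/b+K/\alpha)}$.

*Broad price effect.* Take $w=1$, $\delta=\varepsilon$ and the function $\zeta(4y_1)/4$. This head is smooth and does not depend on $\varepsilon$. Condition (8) holds when $\varepsilon$ is a small multiple of $n^{-1/(2+\gamma)}$.

In both cases the function is bounded by $1/2$, so the head is increasing in $u$ and takes values in $[0,1]$. At $y=g(x)$ the head equals (5). Also $H\ge4$ once the multiple is small. Lemma 4 gives both lower bounds, and the larger has order $n^{-1/(2+\Gamma)}$.

Rounding $\varepsilon$ down to a power of two affects only constants. Let $\mathcal F_0$ consist of the resulting heads and the $K$ unperturbed ones. A head of the first kind is within $\varepsilon$ of an unperturbed head. So $\mathcal F_0$ has $t$-nets of size $O(\log(e/t))$, and its complexity is zero. ∎

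## Appendix C. Remaining Proofs

### C.1. Proof of Theorem 5

(i) Jensen's inequality and Assumption 1 give $\|e_G\|_h\le(Ah^{-K})^{1/\kappa}\delta$. By (4) and Lemma 1, a fine grid and large $M$ yield regret $\lesssim\delta h^{-K/\kappa}+h^\alpha$. Choose $h\asymp\delta^{\kappa/(\kappa\alpha+K)}$.

(ii) In (5), take $\sigma\equiv1$ and $\sigma\equiv-1$, with $w=\varepsilon^{1/\alpha}$ and $\varepsilon$ a power of two. The constructions in B.2 and B.3 place both laws in each class.

Squared Hellinger distance is at most chi-square divergence. Both laws are therefore within $2\varepsilon^{1+K/(\kappa\alpha)}$ of $\mathbb P_0$ in the stated norm. By (7), the two regrets of any common policy sum to at least $\tau\varepsilon v^*$. Choose the largest admissible $\varepsilon$ with $2\varepsilon^{1+K/(\kappa\alpha)}\le\delta$. ∎

### C.2. Proof of Corollary 1

With $h=1$, the indicator in $Y$ is always one. The argument of A.1 can then be run with $\mathbb E\,e(Z)$ in place of $\|e\|_h$. Without Assumption 1, it gives
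$$
\mathbb E\,e_{\hat G}(Z)\le3\min_{G\in\mathcal G}\mathbb E\,e_G(Z)+4\sqrt{\log(2|\mathcal G|^2)/n}.
$$

Consider the $L$-Lipschitz maps from $\mathcal X\times\mathcal P$ to laws on $[0,1]$. Evaluation on a countable dense set embeds them in a separable metric space. By the common Lipschitz bound, convergence there implies pointwise convergence everywhere. Choose a dense sequence of such maps, and let $\mathcal G_n$ consist of the quantile functions of the first $n$. Dominated convergence and the display give $\mathbb E\,e_{\hat G}(Z)\to0$.

The function $e_{\hat G}$ is $2L$-Lipschitz. For any $z$ and $t>0$,
$$
\mathbb E\,e_{\hat G}(z)\le2Lt+\frac{\mathbb E\,e_{\hat G}(Z)}{\mathbb P(|Z-z|<t)}.
$$
The denominator is positive, so $\mathbb E\,e_{\hat G}(z)\to0$. Apply this at the finitely many points $(x,p)$ with $p\in\tilde{\mathcal P}$, and use Lemma 1. ∎
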